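# The Hardest Leafless Trees for Rumor Source Localization

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how well a tree can hide the source of a rumor. The rumor follows the SI model with unit-mean exponential waiting times, and an observer who knows the network sees one snapshot of unknown age at most $n$. On a line, or on an extended star with a fixed number of arms, the best localization error has order $\sqrt n$. We show that these networks are not the hardest, and we determine the worst case over all trees with degrees between $2$ and $\Delta$, where $\Delta\ge3$. If $\ln\Delta=o(n)$, the optimal worst-case error is $(1+o(1))\sqrt{\tfrac12 n\ln(\Delta n)}$ hops. At any fixed confidence level, the optimal worst-case size of a confidence set is $\Theta(\Delta n^{3/2})$, uniformly in $\Delta$. Both lower bounds come from an extended star whose hub is replaced by a small tree. Both upper bounds come from a weighted form of the average arm lengths that define the types center.

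**Index Terms—** Rumor source identification, SI model, extended star networks, trees, minimax estimation, confidence sets

## 1 Introduction

A snapshot of a spreading rumor records who has heard it, but not when. How much it reveals about the source depends on the network. An investigator who cannot choose the network needs to know how little it may reveal.

Existing guarantees mostly concern particular families of trees. In [1], the rumor center is shown to be the maximum likelihood (ML) estimator on regular trees. Its detection probability decays on a line, but stays positive when the degree is at least three. Galton–Watson trees and polynomially growing trees are treated in [2], with the source at the distinguished root. For regular trees, confidence sets of bounded size are constructed in [3], and the distance from the ML estimate to the source is studied in [4]. The Jordan center has bounded error on regular trees in a discrete-time model [5]. Confidence sets with valid coverage on arbitrary networks are given in [6]. We know of no published sharp bound, on error or on set size, that covers all leafless trees and all source positions.

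Our starting point is the study of *extended stars*, which consist of a hub and $m$ infinite arms, in [7] and [8]. Their *types center* lies on the longest infected arm, at a distance from the hub equal to half of that arm's excess over the average of the others. Kesavareddigari, Spencer, Eryilmaz and Srikant [8] bound its distance from the ML estimate, and extend it heuristically to trees by averaging arm lengths recursively. Their benchmark is the $\sqrt n$ accuracy available on a line. This suggests a question: *is the line the hardest leafless tree, and if not, how much harder can a tree be?*

We answer this question for trees with degrees in $[2,\Delta]$ and snapshots of age at most $n$. Put
$$r_n=\sqrt{\tfrac12\,n\ln(\Delta n)}.$$

- When $\ln\Delta=o(n)$, error $(1+o(1))r_n$ is achievable with high probability on every such tree. On some trees nothing asymptotically smaller is possible, even if the age is known exactly.
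- At a fixed confidence level, $O(\Delta n^{3/2})$ suspects suffice on every such tree. When the age is unknown, some trees require this many.

Thus a tree of maximum degree three can hide the source among order $n^{3/2}$ nodes, against order $\sqrt n$ for a line.

Several of our tools have precedents. Averages weighted by electrical flows were used for reconstruction on trees in [9]. On the binary tree, the average arm length is essentially the integrated silhouette of [10]. Building estimators from pairwise comparisons goes back to Le Cam and Birgé [11], and our lower bound on the error ends with the standard argument for one shifted coordinate among many. The main new step is a counting bound, valid on every leafless tree, for the nodes that arm lengths cannot separate from the source (Lemmas 4 and 5).

In Section 2, we give the model and prove the lower bounds. In Section 3, we define weighted arm lengths, present the estimators, prove the upper bounds, and compare with other centers.

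## 2 Source Estimation in Extended Stars with a Branching Hub

### 2.1 Model

For $\Delta\ge3$, let $\mathcal T_\Delta$ be the class of trees with all degrees in $[2,\Delta]$. These trees are infinite. Each edge carries an independent exponential waiting time of mean one. For a source $s$, let $T_v$ be the sum of the waiting times between $s$ and $v$. The snapshot of *age* $t$ is
$$I=\{v:T_v\le t\}.$$
It is connected and almost surely finite. We call $a(v)=t-T_v$ the age of node $v$, and write $d$ for hop distance. On any fixed ray from $s$, the distance to the last infected node is $\mathrm{Poi}(t)$.

An estimator may use the tree, the set $I$, and an integer $n\ge\max(t,2)$. Note that $n$ bounds the age, not the number of infected nodes. A *confidence set of level $1-\epsilon$* is a set-valued estimator that contains $s$ with probability at least $1-\epsilon$ for every $s$ and every $t\le n$.

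The letters $C,c$ denote positive absolute constants that may change from line to line. Limits are taken as $n\to\infty$, and $\Delta$ may depend on $n$.

### 2.2 Reduction to an Extended Star

Let $q$ be a power of two. Take a hub $O$ with $\Delta$ neighbors, and make each neighbor the root of a complete binary tree with $q$ leaves. Call this finite tree the *head*. Attaching an infinite arm to each of its $m=\Delta q$ leaves gives a tree $\mathcal B(\Delta,q)\in\mathcal T_\Delta$.

Let $w$ be the waiting times in the head, and let $\tau_v$ be their sum between $O$ and $v$. Suppose the source is the $l$-th node of the arm at leaf $\alpha$. Let $W\sim\mathrm{Gamma}(l)$ be the passage time from the source to $\alpha$. The age of the hub is then
$$a=t-W-\tau_\alpha .$$

Let $N_\beta$ be the index of the outermost infected node on the arm at $\beta$, or zero if there is none. Given $(t,W,w)$, these variables are independent, with
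$$N_\alpha\sim l+\mathrm{Poi}(t),\qquad N_\beta\sim\mathrm{Poi}\big((a-\tau_\beta+2\tau_{\alpha\wedge\beta})^+\big)\quad(\beta\ne\alpha).\tag{1}$$
Here $\alpha\wedge\beta$ is the last common node of the paths from $O$ to $\alpha$ and to $\beta$.

Let $N'$ be defined as in (1), but without the terms $2\tau_{\alpha\wedge\beta}$. Let $I'$ consist of the head nodes with $\tau_v\le a$ and the first $N'_\beta$ nodes of each arm. The map from $(a,w,N')$ to $I'$ does not depend on the source.

**Lemma 1.** *Let $q\le n$ and $l=o(n)$. Let $t\in[n/2,n]$ be fixed, or random and independent of the waiting times. The total variation distance between $I$ and $I'$ is at most $8\sqrt{q/n}+o(1)$, uniformly in $\Delta$ and $\alpha$.*

*Proof of Lemma 1.* The binary tree containing $\alpha$ has fewer than $2n$ nodes, all within $1+\log_2n$ hops of $O$. With probability $1-o(1)$, therefore, $a\ge n/3$ and $\tau_v\le n/12$ throughout this binary tree. On this event, $I$ is the image of $(a,w,N)$ under the map above.

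The deleted terms vanish outside this binary tree. Inside it, $q2^{-j}$ leaves meet $\alpha$ at distance $j$ from $O$. Hence
$$\mathbb E\sum_{\beta\ne\alpha}(2\tau_{\alpha\wedge\beta})^2\le4q\sum_{j\ge1}2^{-j}j(j+1)=32q .$$
The Kullback–Leibler divergence of $\mathrm{Poi}(\mu+y)$ from $\mathrm{Poi}(\mu)$ is at most $y^2/\mu$, and here $\mu\ge n/4$. Pinsker's and Jensen's inequalities give the claim. □

### 2.3 Lower Bounds on the Error and on the Number of Suspects

**Theorem 1.** *Fix $\eta,\epsilon\in(0,1)$.*

*a) Suppose $\ln\Delta=o(n)$. There are trees in $\mathcal T_\Delta$, and source distributions on them, such that at the known age $t=n$ every estimator $\hat s$ satisfies*
$$\Pr\{d(\hat s,s)<(1-\eta)r_n\}\to0 .$$

*b) There are $c_\epsilon>0$ and $n_\epsilon$ such that, for all $n\ge n_\epsilon$ and $\Delta\ge3$, some tree in $\mathcal T_\Delta$ has the following property. Every confidence set of level $1-\epsilon$ has expected size at least $c_\epsilon\Delta n^{3/2}$ for some source and some $t\le n$.*

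*Proof of Theorem 1a).* Use $\mathcal B(\Delta,q)$, where $q$ is the largest power of two not exceeding $n/\ln n$. Then $\ln m\sim\ln(\Delta n)$. Take $l=\lceil(1-\eta)r_n\rceil$, so that $\sqrt n\ll l\ll n$, and choose $\alpha$ uniformly. An estimate at distance less than $l$ from the source lies on the correct arm. It suffices to show that no rule $\hat\alpha$ identifies that arm.

By Lemma 1, we may give the observer $(a,w,N')$ in place of $I$. The density of $W$ is unimodal with maximum $O(l^{-1/2})$. Replacing $a=n-W-\tau_\alpha$ by $a=n-W$ therefore costs $O(\ln n/\sqrt l)=o(1)$ in total variation. Call the resulting law $\mathbb P_\alpha$.

Let $\mathbb Q$ be the same law, except that $N'_\alpha$ is also Poisson with mean $(a-\tau_\alpha)^+$. Then $\mathbb Q$ does not depend on $\alpha$. Under $\mathbb P_\alpha$,
$$N'_\alpha=n+l+O_P(\sqrt n),\qquad \mu:=a-\tau_\alpha=n-l+O_P(\sqrt n).$$
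Every atom of $\mathrm{Poi}(n)$ is at most $C/\sqrt n$. For $k\ge\mu>0$, Stirling's formula gives
$$\Pr\{\mathrm{Poi}(\mu)=k\}\ge ck^{-1/2}e^{-(k-\mu)^2/(2\mu)}.$$
So, with $\mathbb P_\alpha$-probability $1-o(1)$, the likelihood ratio of $\mathbb P_\alpha$ to $\mathbb Q$ is at most
$$C\exp\big((2+o(1))l^2/n\big)=m^{(1-\eta)^2+o(1)}\le m^{1-\eta}.$$
Consequently,
$$\frac1m\sum_\alpha\mathbb P_\alpha\{\hat\alpha=\alpha\}\le o(1)+m^{-\eta}\sum_\alpha\mathbb Q\{\hat\alpha=\alpha\}=o(1).\qquad\square$$

*Proof of Theorem 1b).* Fix a small $\zeta>0$, and let $q$ be the largest power of two not exceeding $\zeta^2n$. Draw $t$ uniformly from $[n/2,n]$. A confidence set keeps its level under this mixture of ages. Consider any source $(\alpha,l)$ with $1\le l\le\zeta\sqrt n$, and make three replacements.

1. Replace $I$ by $I'$. By Lemma 1, this costs $8\zeta+o(1)$ in total variation.
2. Given $(W,w)$, the variable $a$ is uniform on a translate of $[n/2,n]$. Remove the translation, keeping the conditional law of $N'$ given $(a,W,w)$. This costs at most $2\mathbb E(W+\tau_\alpha)/n=o(1)$.
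3. Replace $N'_\alpha\sim l+\mathrm{Poi}(a+W+\tau_\alpha)$ by $\mathrm{Poi}((a-\tau_\alpha)^+)$. Shifting a Poisson variable of mean at least $n/4$ by $y$, or increasing its mean by $y$, costs at most $Cy/\sqrt n$. So this step costs $C\zeta+o(1)$.

The result is exactly the snapshot of a rumor started at $O$, with age uniform on $[n/2,n]$. Choose $\zeta$, and then $n_\epsilon$, so that the total cost is at most $(1-\epsilon)/2$.

When the source is $O$, each of the $\Delta q\lfloor\zeta\sqrt n\rfloor$ nodes $(\alpha,l)$ then belongs to the confidence set with probability at least $(1-\epsilon)/2$. Summing over these nodes proves the bound on average over $t$, and hence for some $t$. □

## 3 Matching Estimators for General Trees

### 3.1 Weighted Arm Lengths

Fix a tree in $\mathcal T_\Delta$. A directed edge $e$ has tail $e^-$ and head $e^+$. Its *continuations* are the edges leaving $e^+$, other than the reverse of $e$. With $\lambda=1-1/n$, define resistances by
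$$R(e)=1+\lambda\rho(e),\qquad\frac1{\rho(e)}=\sum_{f\text{ continues }e}\frac1{R(f)}.\tag{2}$$
Iterating (2) from $R\equiv1$ gives an increasing sequence bounded by $n$. We use its limit, which solves (2), and put $R^*=\sup_eR(e)$.

Let $L\in[1,\infty]$ be the supremum of the lengths of paths whose interior nodes all have degree two. When $L$ is finite, every ray meets a branching node within $L$ steps, so $R^*\le L+R^*/2$. Thus
$$R^*\le\min(n,2L).\tag{3}$$

For $e^-\in I$, define the *weighted arm length*
$$\bar l(e)=\begin{cases}1+\displaystyle\sum_{f\text{ continues }e}\frac{\rho(e)}{R(f)}\,\bar l(f),&e^+\in I,\\[2mm] 0,&e^+\notin I.\end{cases}$$
This is the relative-leaf counting recursion of [8, Eq. (31)], with a weighted average in place of the plain one. The two agree on extended stars and on regular trees.

A *side edge* of a path is a directed edge with its tail on the path and its head off the path. Paths with a single node are allowed. A *bundle* $F$ is a nonempty set of side edges of one path. Its conductance and pooled arm length are
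$$G(F)=\sum_{e\in F}\frac1{R(e)},\qquad H(F)=\frac1{G(F)}\sum_{e\in F}\frac{\bar l(e)}{R(e)}.$$

Consider a random ray that starts with $e\in F$ with probability $1/(R(e)G(F))$. It passes from any edge $e$ to a continuation $f$ with probability $\rho(e)/R(f)$. Let $\theta_F(f)$ be the probability that it uses $f$. If the tails of all edges of $F$ are infected, then
$$H(F)=\sum_f\theta_F(f)\mathbf 1\{f^+\in I\}.$$

Let $S_j$ be the sum of $\theta_F(f)^2$ over the edges at depth $j$, where $F$ has depth zero. The sequence $S_j$ is nonincreasing. Equation (2) can be written as $R(e)=1+\lambda\sum_f(\rho(e)/R(f))^2R(f)$. Iterating this identity gives
$$\sum_{j\ge0}\lambda^jS_j=\sum_{e\in F}\theta_F(e)^2R(e)=\frac1{G(F)}.\tag{4}$$

### 3.2 The Arm Comparison Algorithm

Let $P=(v_0,\dots,v_k)$ be a path. Let $g_j$ be the sum of $1/R(e)$ over its side edges at $v_j$, and put
$$A_i=\sum_{h\le i}g_h,\qquad B_j=\sum_{h\ge j}g_h,\qquad\Psi(y,G)=\min\{y^2G,\ y\max(1,G)\}.$$
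The *strength* of $P$ is
$$J(P)=J(v_0,v_k)=\max_{i<j}\Psi\big(j-i,\min(A_i,B_j)\big),\tag{5}$$
with $J(P)=0$ if $k=0$. It does not depend on the snapshot, and it is unchanged by reversing $P$.

Extending a path cannot reduce its strength. Indeed, an extension replaces one side edge $e$ at an endpoint by its continuations. Their total conductance is $1/\rho(e)$, which is at least $1/R(e)$ because $\rho(e)\le n$.

If $J(P)\ge1$, fix a maximizing pair $(i,j)$ in (5). Let $F^-$ be the side edges at $v_0,\dots,v_i$, and let $F^+$ be those at $v_j,\dots,v_k$. An infected path $P$ *leans toward* $v_k$ if
$$H(F^+)-H(F^-)\ge J(P)^{-1/10}(j-i).\tag{6}$$

**Algorithm 1.** *Arm comparison for source localization in trees.*

*Inputs:* the tree, $I$, $n$, an integer $b_0\ge0$, and a number $K$.

*Fixed before seeing $I$:* a root $o$, and a default continuation for every directed edge.

1. **Screen.** For $v\in I$ and each integer $b\ge b_0$, let $P_b(v)$ be the shortest path from an ancestor of $v$ to $v$ with strength at least $2^b$, if one exists. Call $v$ a *candidate* if every such path that is contained in $I$ leans toward $v$.
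2. **Rank.** For nodes $u,v$ with last common ancestor $z$, put $\Lambda(u,v)=\max\{J(z,u),J(z,v)\}$. If $u\ne v$, say that $v$ *outranks* $u$ when $J(z,v)\ge J(z,u)$.
3. **Confidence set.** Return the set $\mathcal C$ of candidates that are outranked by at most $K$ candidates.
4. **Point estimate.** Call a candidate $v$ a *finalist* if no candidate $u$ with $\Lambda(u,v)\ge2^{b_0}$ outranks it. From each finalist, along each incident edge, follow the default continuations and mark the last infected node on the ray. Return a node $\hat s$ that minimizes the largest distance to a marked node. If there are no finalists, return $o$.

### 3.3 Error Analysis

**Theorem 2.** *Fix $\eta,\epsilon\in(0,1)$.*

*a) Suppose $\ln\Delta=o(n)$, and take $b_0=\lceil1.3\log_2\ln(\Delta n)\rceil$. Then, uniformly over trees in $\mathcal T_\Delta$, sources $s$, and ages $t\le n$,*
$$\Pr\{d(\hat s,s)>(1+\eta)r_n\}\to0 .$$

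*b) There is a constant $C_\epsilon$ such that, for all $n\ge2$, $\Delta\ge3$ and trees in $\mathcal T_\Delta$, suitable $b_0$ and $K$ make $\mathcal C$ a confidence set of level $1-\epsilon$ that always satisfies*
$$|\mathcal C|\le C_\epsilon\,\Delta\min(n,L)^{3/2}.$$

The proof compares two rates. A path of strength $x$ leans away from the source with probability at most $4e^{-cx^{4/5}}$ (Lemmas 2 and 3). The number of nodes $v$ with $\Lambda(s,v)\le x$ grows with $x$ by a factor of at most $e^{Cx^{3/4}}$ (Lemmas 4 and 5).

**Lemma 2.** *For every bundle $F$, source $s$ and age $t\le n$, there is a random variable $M(F)$ such that*
$$\Pr\{|M(F)|\ge y\}\le2e^{-c\Psi(y,G(F))}\qquad(y>0),\tag{7}$$
*and such that, whenever the tails of all edges of $F$ are infected,*
$$H(F)\ge\sum_{e\in F}\theta_F(e)\,a(e^-)+M(F).\tag{8}$$
*Equality holds in (8) if all edges of $F$ point away from $s$.*

*Proof of Lemma 2.* For an edge $f$ pointing away from $s$, put
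$$\xi_f=\mathbf 1\{T_{f^+}\le t\}-\big(\min(t,T_{f^+})-\min(t,T_{f^-})\big).$$
Let $M(F)=\sum_f\theta_F(f)\xi_f$, summed over such edges. Only finitely many terms are nonzero.

On a ray starting with $e\in F$, the edges pointing away from $s$ form a final segment. This segment begins at a node $u$ on the path from $e^-$ to $s$, so $a(u)\ge a(e^-)\ge0$. The sum of $\xi_f$ along the segment telescopes to its number of infected heads minus $a(u)$. Averaging over the random ray proves (8). If $e$ points away from $s$, the segment is the whole ray, which gives the case of equality.

To prove (7), write $G=G(F)$. Split $M(F)=M_1+M_2$, where $M_1$ contains the edges of depth less than $n$. From (4), $\lambda^{n-1}\ge1/3$, and $R\ge1$, we obtain
$$nS_n\le\sum_{j<n}S_j\le3/G,\qquad\max_f\theta_F(f)\le1/\max(1,G).$$
Let $|\gamma|\le\max(1,G)/2$.

Let $w_f$ be the waiting time of $f$. By memorylessness, $\xi_f$ is the conditional expectation of $1-w_f$ given the history up to time $t$. Jensen's inequality, and $y-\ln(1+y)\le y^2$ for $|y|\le1/2$, give
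$$\mathbb Ee^{\gamma M_1}\le\prod_f\frac{e^{\gamma\theta_F(f)}}{1+\gamma\theta_F(f)}\le e^{3\gamma^2/G},$$
where the product runs over the edges in $M_1$.

Call an edge of $M_2$ *active* while its tail is infected and its head is not. Each active edge transmits at rate one. Hence, as a process in $t$,
$$\exp\Big(\gamma M_2-\int_0^t\sum_{f\text{ active at time }u}\big(e^{\gamma\theta_F(f)}-1-\gamma\theta_F(f)\big)\,du\Big)$$
is a nonnegative local martingale started at one. Its expectation is at most one.

The random ray never uses two edges that are active at the same time, and these edges have depth at least $n$. So the sum of $\theta_F(f)^2$ over active edges is at most $S_n$. The integral is then at most $\gamma^2nS_n$, and $\mathbb Ee^{\gamma M_2}\le e^{3\gamma^2/G}$.

By the Cauchy–Schwarz inequality, $\mathbb Ee^{\gamma M(F)}\le e^{12\gamma^2/G}$ for $|\gamma|\le\max(1,G)/4$. The Chernoff bound with $|\gamma|=\min\{yG/24,\max(1,G)/4\}$ gives (7). □

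**Lemma 3.** *Let $P=(v_0,\dots,v_k)$ have strength $J\ge1$.*

*a) If $v_0$ is the node of $P$ nearest to $s$, then*
$$\Pr\{P\subseteq I\text{ and }P\text{ leans toward }v_k\}\le4e^{-cJ^{4/5}}.$$

*b) If $v_k$ is the node of $P$ nearest to $s$, then*
$$\Pr\{P\subseteq I\text{ and }P\text{ does not lean toward }v_k\}\le CJ^{-1/10}.$$

*Proof of Lemma 3.* Put $\delta=J^{-1/10}$, $h=j-i$, and $Z=M(F^+)-M(F^-)$. The function $\Psi$ is nondecreasing in $G$, and $\Psi(\delta h/2,G)\ge\delta^2\Psi(h,G)/4$. So (7) gives
$$\Pr\{|Z|\ge\delta h\}\le4e^{-cJ^{4/5}}.$$

Suppose $P\subseteq I$. In case a), ages decrease along $P$, and all edges of $F^+$ point away from $s$. Lemma 2 gives $H(F^+)-H(F^-)\le Z$, which proves a).

In case b), ages increase along $P$, and all edges of $F^-$ point away from $s$. Lemma 2 gives
$$H(F^+)-H(F^-)\ge a(v_j)-a(v_i)+Z.$$
The difference of ages has the $\mathrm{Gamma}(h)$ law. It is below $2\delta h$ with probability at most $\min\{1,(2\delta h)^h/h!\}\le2e\delta$. This proves b). □

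For a node $z$, let $G(z)$ and $\theta_z$ refer to the bundle of all edges leaving $z$.

**Lemma 4.** *Let $P=(v_0,\dots,v_k)$ satisfy $J(P)\le x$, where $x\ge1$ and $k\ge0$. Then:*

*a) $k\le x\sqrt{R^*}$;*

*b) every side edge $f$ at $v_k$ has $\theta_{v_0}(f)\ge e^{-Cx^{3/4}}/(\Delta R^*)$;*

*c) $\sum_jg_j/G(v_j)\le Cx^2$.*

*Proof of Lemma 4.* The tree has no leaves, so $g_0,g_k\ge1/R^*$. For $k\ge1$, the pair $(0,k)$ in (5) gives $\min(k^2/R^*,k)\le x$. This proves a).

Let $p$ be the first index with $A_p\ge A_k/2$. For $h\ge1$ we have $B_{p+h}\le A_p$ and $A_{p-h}\le B_p$, where empty sums are zero. Applying (5) to the pairs $(p,p+h)$ and $(p-h,p)$ gives
$$B_{p+h},\ A_{p-h}\le\begin{cases}x/h,&h\ge1,\\ x/h^2,&h>x.\end{cases}\tag{9}$$

Consider the *ladder* network in which each edge of $P$ has unit resistance and $v_j$ is joined to ground by conductance $g_j$. Define voltages $\phi_j$ and currents $y_j$ by
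$$\phi_k=1,\qquad y_j=\sum_{i\ge j}g_i\phi_i,\qquad\phi_{j-1}=\phi_j+y_j .$$
The ladder resistance seen from $v_j$ through $v_{j+1}$ is $\phi_j/y_{j+1}$. Along $P$, these resistances satisfy (2) with $\lambda$ replaced by one. Backward induction therefore gives
$$R(v_j,v_{j+1})\le\phi_j/y_{j+1}.\tag{10}$$
The same comparison with the ladder holds in the opposite direction.

The random ray from $v_0$, having reached $v_j$, continues along $P$ with probability $(1+g_jR(v_j,v_{j+1}))^{-1}$. By (10), this is at least $y_{j+1}/y_j$. Since $y_k=g_k$,
$$\theta_{v_0}(f)\ge\frac{y_k}{y_0}\cdot\frac1{g_kR(f)}\ge\frac1{R^*y_0}.\tag{11}$$

To bound $y_0$, define the mirror image of $\phi$ by $\chi_{-1}=\chi_0=1$ and $\chi_{j+1}=\chi_j+\sum_{i\le j}g_i\chi_i$. Substituting the recursions shows that $\chi_jy_j+\phi_j(\chi_j-\chi_{j-1})$ does not depend on $j$. Evaluate it at $0$ and at $p$, and use $y_p\le(g_p+1)\phi_p$. This gives
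$$y_0\le(g_p+2)\phi_p\chi_p\le(\Delta+2)\phi_p\chi_p .\tag{12}$$

Put $\kappa_j=y_j/\phi_j$, with $\kappa_j=0$ for $j>k$. Then $\kappa_j=g_j+\kappa_{j+1}/(1+\kappa_{j+1})$, and so
$$\ln\phi_p=\sum_{h\ge1}\ln(1+\kappa_{p+h}),\qquad\kappa_j+\sum_{i>j}\frac{\kappa_i^2}{1+\kappa_i}=B_j.\tag{13}$$
Let $h_0=\lceil\sqrt x\rceil$. We bound the first sum in three ranges, using (9) and the second identity in (13).

- The terms with $h\le h_0$ total at most $h_0\ln(1+x)$.
- For $h_0<h\le x$, use $\ln(1+\kappa)\le\kappa/\sqrt{1+\kappa}$ and the Cauchy–Schwarz inequality. These terms total at most $\sqrt{xB_{p+h_0}}\le x^{3/4}$.
- The terms with $h>x$ total at most $\sum_{h>x}x/h^2\le2$.

Thus $\ln\phi_p\le Cx^{3/4}$, and by symmetry $\ln\chi_p\le Cx^{3/4}$. Together with (11) and (12), this proves b).

By (10) and its mirror image, $1/G(v_j)$ is at most the ladder resistance from $v_j$ to ground. Thomson's principle [12, Ch. 2] bounds this resistance by the energy of any unit flow. Use the flow that sends the fraction $g_i/A_k$ to ground at $v_i$. Its value on each edge of $P$ is at most one, so
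$$\frac1{G(v_j)}\le\frac1{A_k}+\sum_i\frac{g_i}{A_k}|i-j|.$$
Multiply by $g_j$, sum over $j$, and use $|i-j|\le|i-p|+|j-p|$. By (9),
$$\sum_j\frac{g_j}{G(v_j)}\le1+2\sum_jg_j|j-p|=1+2\sum_{h\ge1}(B_{p+h}+A_{p-h})\le Cx^2.\qquad\square$$

**Lemma 5.** *For $x\ge1$, the set $\mathcal A(x)=\{v:\Lambda(s,v)\le x\}$ is a finite subtree containing $s$. If $\partial\mathcal A(x)$ is the set of edges leaving it, then*
$$|\partial\mathcal A(x)|\le\Delta R^*e^{Cx^{3/4}},\qquad|\mathcal A(x)|\le\Delta(R^*)^{3/2}e^{Cx^{3/4}}.$$

*Proof of Lemma 5.* Strength is monotone under extension, so $\mathcal A(x)$ is connected. By Lemma 4a), it lies within $2x\sqrt{R^*}$ hops of $s$.

The ancestors $z$ of $s$ with $J(z,s)\le x$, including $s$ itself, form a path of strength at most $x$. Call it the *spine*, and let $g_z$ be the conductance of its side edges at $z$.

Assign each $f\in\partial\mathcal A(x)$ to the last common ancestor $z$ of $s$ and $f^-$. This node is on the spine, and $J(z,f^-)\le x$. By Lemma 4b),
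$$\theta_z(f)\ge e^{-Cx^{3/4}}/(\Delta R^*).$$
A ray from $z$ uses at most one of the edges assigned to $z$, and to do so it must start with a side edge of the spine. The probabilities $\theta_z(f)$ of these edges therefore sum to at most $g_z/G(z)$. Hence
$$|\partial\mathcal A(x)|\le\Delta R^*e^{Cx^{3/4}}\sum_z\frac{g_z}{G(z)},$$
and Lemma 4c) gives the first bound.

Since the network has no leaves, each node of $\mathcal A(x)$ lies between $s$ and the tail of a boundary edge. So $|\mathcal A(x)|\le(1+2x\sqrt{R^*})|\partial\mathcal A(x)|$, which gives the second bound. □

*Proof of Theorem 2.* Lemma 3b), applied to the paths $P_b(s)$, gives
$$\Pr\{s\text{ is not a candidate}\}\le C2^{-b_0/10}.\tag{14}$$

Suppose that $v$ outranks $s$ and that $2^b\le\Lambda(s,v)<2^{b+1}$, where $b\ge b_0$. Let $z$ be their last common ancestor. Then $J(z,v)\ge2^b$, so $P_b(v)$ exists and lies between $z$ and $v$. Its first node is its node nearest to $s$, and the whole path is infected whenever $v$ is. By Lemma 3a), $v$ is a candidate with probability at most $4\exp(-c2^{4b/5})$.

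Let $Y$ count the candidates $v$ that outrank $s$ and have $\Lambda(s,v)\ge2^{b_0}$. Lemma 5 now gives
$$\mathbb EY\le4\Delta(R^*)^{3/2}\sum_{b\ge b_0}\exp\big(C2^{3b/4}-c2^{4b/5}\big).\tag{15}$$

*Part b).* Choose $b_0$, depending only on $\epsilon$, so that (14) is at most $\epsilon/2$. At most $|\mathcal A(2^{b_0})|+Y$ candidates outrank $s$. By Lemma 5 and (15), the expectation of this number is at most $C'_\epsilon\Delta(R^*)^{3/2}$. Let $K$ be $2/\epsilon$ times this bound. Markov's inequality gives $\Pr\{s\notin\mathcal C\}\le\epsilon$.

Of any two distinct nodes, at least one outranks the other. Hence $\binom{|\mathcal C|}2\le K|\mathcal C|$, and so $|\mathcal C|\le2K+1$. Now apply (3).

*Part a).* Put $\ell=\ln(\Delta n)$, so that $\ell^{1.3}\le2^{b_0}\le2\ell^{1.3}$. Since $1.3\cdot\frac45>1$, both (14) and (15) tend to zero. Thus $s$ is a finalist with probability $1-o(1)$. On this event every finalist lies in $\mathcal A=\mathcal A(2^{b_0})$, because two finalists cannot have $\Lambda\ge2^{b_0}$.

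Since $1.3\cdot\frac34<1$, Lemma 5 gives
$$|\partial\mathcal A|\le e^{(1+o(1))\ell}.$$
For each $f\in\partial\mathcal A$, take the ray that goes from $s$ through $f$ and then follows default continuations. These rays do not depend on the snapshot.

Every ray followed in Step 4 starts at a finalist $v$ and leaves $\mathcal A$ through some $f$. It merges with the corresponding ray from $s$ at a node between $s$ and $v$, and that node is infected. So the two rays have the same last infected node.

For $t\le n$, we have $\Pr\{\mathrm{Poi}(t)\ge t+y\}\le\exp(-y^2/(2n+2y))$. Take $y=(2+\eta)r_n$, which is $o(n)$. The bound becomes $\exp(-((1+\eta/2)^2-o(1))\ell)$. By a union bound over $\partial\mathcal A$, with probability $1-o(1)$,
$$d(s,u)\le t+(2+\eta)r_n\quad\text{for every marked node }u.\tag{16}$$
Also fix two default rays that leave $s$ by different edges. By Chebyshev's inequality, with probability $1-o(1)$ both carry marks at distance at least $t-\eta r_n/2$ from $s$.

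Suppose that these events hold and that $D=d(\hat s,s)\ge1$. Let $E$ be the largest distance from $\hat s$ to a mark. At least one of the two fixed rays does not start toward $\hat s$, so
$$E\ge D+t-\eta r_n/2 .$$
Moving $\hat s$ one step toward $s$ does not reduce $E$. Hence some mark $u$ with $d(\hat s,u)\ge E-1$ has $\hat s$ on its path to $s$. By (16),
$$D+E-1\le t+(2+\eta)r_n .$$
Combining these inequalities gives $2D\le(2+\tfrac32\eta)r_n+1$. So $D\le(1+\eta)r_n$ for large $n$. □

### 3.4 Comparison with Extended Stars and Other Centers

Consider an extended star with $m\to\infty$ arms, where $\ln m=o(n)$. The proof of Theorem 1a) applies with $q=1$ and $\ln m$ in place of $\ln(\Delta n)$. The last part of the proof of Theorem 2a) applies with all $m$ arm tips marked. The optimal error on this star is therefore $(1+o(1))\sqrt{\frac12n\ln m}$. In this sense, the hardest tree in $\mathcal T_\Delta$ behaves like a star with $\Delta n$ arms.

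The rumor and Jordan centers do not approach the bound of Theorem 2. Attach a ray to the root of an infinite binary tree, place the source $\lfloor n/2\rfloor$ hops along the ray, and take $t=n$. The following hold with probability $1-o(1)$.

- The binary tree contains exponentially many infected nodes, while the ray contains $O(n)$. The rumor center is a centroid of the infection [1], so its error is at least $\lfloor n/2\rfloor$.
- Following the faster child edge at each node advances through the binary tree at speed two. The infection thus extends at least $(3/2-o(1))n$ hops on one side of $s$, and $(1+o(1))n$ on the other. The Jordan center has error at least $(1/4-o(1))n$.

On the same tree, Theorem 2 guarantees error $O(\sqrt{n\ln n})$.

Finally, if no node has degree two, then $L=1$. Theorem 2b) then gives a confidence set of at most $C_\epsilon\Delta$ nodes, however large $n$ is. This extends the bounded size property of [3] to every tree with degrees in $[3,\Delta]$.

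## 4 Conclusion

We determined how well a leafless tree of maximum degree $\Delta\ge3$ can hide the source of an SI rumor of unknown age at most $n$. The optimal worst-case error is asymptotic to $\sqrt{\frac12n\ln(\Delta n)}$ when $\ln\Delta=o(n)$. The optimal worst-case number of suspects, at a fixed confidence level, has order $\Delta n^{3/2}$. Extended stars with a branching hub are extremal for both quantities, and comparisons of weighted arm lengths attain both bounds on every tree in the class.

Two questions remain open. Our lower bound on the number of suspects uses uncertainty about the age, and we have not determined the order when the age is known exactly. Also, the weights in (2) depend on the network beyond the infected set. We do not know whether the same bounds can be attained using only the degrees of the infected nodes, as in [8].
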